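# Learned ISTA with Implicit Error-based Thresholding: Optimal Rates Whenever Basis Pursuit Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based thresholding (EBT) lets each layer of learned ISTA (LISTA) compute its threshold from the current residual. Its convergence theory has been restricted to noiseless data and incoherent dictionaries. We study an implicit form of EBT, in which a layer takes the largest threshold that still reduces the residual by a fixed factor. With tied weights, this network recovers every code that basis pursuit recovers, at the rate $1-\nu^2$, where $\nu$ is a conic singular value. For these weights, no choice of thresholds has a better worst-case rate. At the rate $1-\nu^2/3$, noise of unknown level is amplified by at most $3/\nu$. This is optimal up to the factor 3, and the square-root LASSO cannot attain it. For dictionaries of small coherence $\mu$, we show that the published EBT theorem fails as stated, repair it, and reach the optimal rate $(2k-1)\mu$ without knowing the sparsity $k$.

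## 1. Introduction

Sparse coding asks for a sparse vector $x^\star\in\mathbb R^n$, given an observation $y=Ax^\star+\varepsilon$ and a dictionary $A\in\mathbb R^{m\times n}$ of rank $m<n$. LISTA [3] unfolds the iterative shrinkage-thresholding algorithm (ISTA) [2] into a network with learned weights and thresholds. The known analyses [4–7] call for thresholds proportional to the estimation error, which is not observable. Li, Wu, Guo and Zhang [1] proposed EBT, which uses the residual in its place.

However, the theory of EBT needs the condition $(2s-1)\mu<1$, where $s$ bounds the sparsity. For $n\ge2m$ this forces $s=O(\sqrt m)$. The theory also excludes noise, and its gain over LISTA holds only with probability $1-\mu s$. We remove these three restrictions by changing how the residual determines the threshold. The layer, its number of parameters and the order of its cost stay the same. To our knowledge, this is the first rule with observable thresholds for which the LISTA layer is proved to match the worst-case rate of oracle thresholds over the whole range of basis pursuit.

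## 2. Preliminary Knowledge

Let $\mathrm{sh}_b(z)=\mathrm{sign}(z)(|z|-b)_+$. With coupled and tied weights, LISTA starts from $x^{(0)}=0$ and computes
$$z^{(t)}=(I-UA)x^{(t)}+Uy,\qquad x^{(t+1)}=\mathrm{sh}_{b^{(t)}}(z^{(t)}).\tag{1}$$
The EBT rule of [1] is
$$b^{(t)}=\rho\,\|U(Ax^{(t)}-y)\|_\phi .\tag{2}$$

**Definition 1** [5]. The generalized coherence $\mu=\mu(A)$ is the minimum of $\max_{i\ne j}|(WA)_{ij}|$ over all $W$ for which $WA$ has unit diagonal. The set of minimizers is $\mathcal W(A)$. We write $q_j=(2j-1)\mu$.

Since $n^2=(\operatorname{tr}WA)^2\le m\|WA\|_F^2$, we always have $\mu^2\ge1/m-1/n$. The next quantity is not subject to this barrier. Let $A^+=A^T(AA^T)^{-1}$ and $P=A^+A$.

**Definition 2** (cf. [8]). For $x^\star\ne0$, the descent cone $\mathcal D(x^\star)$ is the cone generated by $\{d:\|x^\star+d\|_1\le\|x^\star\|_1\}$. We set
$$\nu(x^\star)=\min\{\|Pd\|_2:\ d\in\mathcal D(x^\star),\ \|d\|_2=1\}.$$

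The cone is polyhedral and depends only on the signs of $x^\star$. Thus $\nu(x^\star)>0$ if and only if $x^\star$ is the unique solution of basis pursuit, $\min\{\|x\|_1:Ax=Ax^\star\}$. Let $\nu_s$ be the minimum of $\nu(x^\star)$ over nonzero $s$-sparse codes. Then $\nu_s>0$ is the null space property of order $s$.

This property follows from $q_s<1$. Indeed, a nonzero $d\in\ker A$ satisfies $(1+\mu)|d_i|\le\mu\|d\|_1$, so any $s$ entries carry less than half of $\|d\|_1$.

## 3. Methods

Too large a threshold prevents progress, while too small a threshold can lead to a dense solution of $Ax=y$. We therefore ask each layer for a fixed amount of progress and let it shrink as much as that allows.

Take $U=A^TM$ with $M$ symmetric positive definite, and measure the residual by $R(x)=\|M^{1/2}(Ax-y)\|_2$. For $\rho\in(0,1)$, **implicit EBT** is Eq. (1) with
$$b^{(t)}=\max\Big\{b\in[0,\|z^{(t)}\|_\infty]:\ R\big(\mathrm{sh}_b(z^{(t)})\big)\le\rho\,R(x^{(t)})\Big\}.\tag{3}$$
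If the set is empty, the layer copies its input.

Our main choice is $M=(AA^T)^{-1}$. Then $U=A^+$, and $R(x)=\|U(Ax-y)\|_2$ is the error used in Eq. (2). The set is never empty in this case, because $R(z^{(t)})=0$.

The threshold can be computed exactly. Between consecutive sorted values of $|z_i|$, the vector $M^{1/2}(A\,\mathrm{sh}_b(z)-y)$ is affine in $b$. At a breakpoint, its coefficients change by a multiple of one column of $M^{1/2}A$. One sweep through the resulting quadratic inequalities costs $O(mn+n\log n)$ operations.

For incoherent dictionaries we also use a rule that adapts to the sparsity. Let $\|v\|_{(j)}$ be the sum of the $j$ largest magnitudes in $v$. **Sparsity-adaptive EBT** forms the candidates
$$\beta_j^{(t)}=\frac{\mu\,q_j^{\,t}}{1-(j-1)\mu}\,\|U(Ax^{(0)}-y)\|_{(j)},\qquad j=1,\dots,s.\tag{4}$$
It sets $b^{(t)}=\beta_j^{(t)}$ for the smallest $j$ such that this threshold leaves at most $j$ nonzero entries, with $j=s$ if there is none.

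## 4. Theoretical Analysis

We assume no distribution for the code and no bounds on its magnitudes. Throughout, $x^\star\neq0$. All proofs are in Appendix B.

### 4.1. Implicit EBT on LISTA

We start from the guarantee for LISTA with shared thresholds.

**Lemma 1** [4]. *Consider $s$-sparse codes with $\|x^\star\|_\infty\le B$. If $\varepsilon=0$, $q_s<1$, $U\in\mathcal W(A)$ and $b^{(t)}=\mu\sup_{x^\star}\|x^{(t)}-x^\star\|_1$, then $\|x^{(t)}-x^\star\|_2\le sB\,q_s^{\,t}$.*

Theorem 1 of [1] keeps the assumptions on $\varepsilon$, $q_s$ and $U$, and draws the sparsity uniformly. It asserts that Eq. (2), with $\phi=1$ and $\rho=\mu/(1-\mu s)$, has a rate below $q_s$ with probability $1-\mu s$. Our main result is as follows.

**Theorem 1 (Convergence of implicit EBT-LISTA).** *Use Eqs. (1) and (3) with $U=A^+$. In (i) and (ii), let $x^\star$ be any code with $\nu(x^\star)\ge\nu>0$.*

*(i) If $\varepsilon=0$ and $1-\nu^2\le\rho<1$, then for all $t$,*
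$$\|x^{(t)}-x^\star\|_2\le\nu^{-1}\rho^{\,t}\,\|x^\star\|_2 .$$

*(ii) If $\rho=1-\nu^2/3$, then for every noise vector $\varepsilon$ and all $t$,*
$$\|x^{(t)}-x^\star\|_2\le\frac{\sqrt3\,\rho^{\,t}\,\|Uy\|_2+3\,\|U\varepsilon\|_2}{\nu}.$$

*(iii) For every $y$ and every $\rho$ close enough to 1, the distance from $x^{(t)}$ to the set of minimizers of $\|x\|_1$ subject to $Ax=y$ tends to zero linearly.*

With $\nu=\nu_s$, one network recovers all $s$-sparse codes under the null space property alone. By (iii), for $\rho$ near 1 the recovery condition is also necessary, up to ties in basis pursuit. Only a lower bound on $\nu(x^\star)$ is needed to choose $\rho$.

Part (ii) uses neither the noise level nor early stopping. For comparison, the classical bound for $\ell_1$ minimization with a *known* noise level is $2\|U\varepsilon\|_2/\nu$ [8]. Part (ii) holds for every decomposition $y=Ax^\star+\varepsilon$ at once. It therefore covers approximately sparse codes, whose tails can be absorbed into $\varepsilon$.

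### 4.2. Implicit EBT on LISTA with long steps

When $m\ll n$, the weight $A^+$ takes short steps. If $A$ is well conditioned on the descent cone, the same rule allows longer ones.

**Theorem 2 (Convergence with long steps).** *Let $\ell>0$ and $0<\delta<\rho<1$. Suppose that*
$$\ell\|d\|_2^2\le\|Ad\|_2^2\le(1+\delta)\ell\|d\|_2^2\quad\text{for all } d\in\mathcal D(x^\star).$$
*Then Eqs. (1) and (3) with $M=I/\ell$ give*
$$\|x^{(t)}-x^\star\|_2\le\frac1{\sqrt\ell}\left(\rho^{\,t}\|y\|_2+\frac{9\,\|\varepsilon\|_2}{(\rho-\delta)\sqrt{1-\rho}}\right).$$
*If $\varepsilon=0$, the choice $\rho=\delta$ is also allowed, with the second term omitted.*

For a standard Gaussian vector $g$, let $\omega=\mathbb E\max\{\langle g,d\rangle:d\in\mathcal D(x^\star),\|d\|_2=1\}$. An $s$-sparse code has $\omega^2\le2s\log(en/s)$ [8].

**Corollary 1.** *Fix $x^\star$ and $\theta>0$, let $A$ have independent $N(0,1)$ entries, and put $\xi=(\omega+\theta+1)/\sqrt m$. With probability at least $1-3e^{-\theta^2/2}$:*

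- *if $\xi<1$, Theorem 1 applies with $\nu=\frac{1-\xi}3\sqrt{m/n}$;*
- *if $\xi\le1/6$, Theorem 2 applies with $\ell=m(1-\xi)^2$ and $\delta=4\xi/(1-\xi)^2<6\xi$.*

The first case reaches the phase transition of basis pursuit, $m\approx\omega^2$ [10]. The second gives the rate $O(\sqrt{s\log(en/s)/m})$ for fixed $\theta$. In contrast, the rate in Lemma 1 is at least $s/\sqrt{2m}$ for every dictionary with $n\ge2m$.

### 4.3. EBT on LISTA with incoherent dictionaries

We now return to the assumptions of [1]. The proof given there bounds $\|(I-UA)e\|_1$ by summing only over rows in the support of $x^\star$. The other rows cannot be neglected, and the statement itself fails.

**Proposition 1.** *Let $A=[I,H]$, where $H$ is orthogonal with entries $\pm m^{-1/2}$. Then $\mu=m^{-1/2}$ and $A^T\in\mathcal W(A)$. If $q_s<1$, then Eqs. (1) and (2) with $U=A^T$, $\phi=1$ and $\rho=\mu/(1-\mu s)$ give $x^{(t)}=0$ for every $y$ and $t$.*

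A different norm repairs the theorem, and Eq. (4) improves its rate.

**Theorem 3 (Convergence under coherence).** *Let $\varepsilon=0$, $q_s<1$ and $U\in\mathcal W(A)$. Let $x^\star$ have $k\le s$ nonzero entries.*

*(i) Eq. (2) with $\phi=\infty$ and $\rho=\frac{s\mu}{1-(s-1)\mu}$ gives*
$$\|x^{(t)}-x^\star\|_2\le3\sqrt k\,\|x^\star\|_\infty\,q^{\,t},\qquad q=1-(1-\rho)\big(1-(k-1)\mu\big).$$
*Here $q\le q_s$, with equality only for $k=s$.*

*(ii) Sparsity-adaptive EBT gives $\|x^{(t)}-x^\star\|_1\le3\,\|x^\star\|_1\,q_k^{\,t}$.*

Both parts hold for every $s$-sparse code. The rate written in the proof in [1] is $\big(k+k\frac{1+\mu s}{1-\mu s}-1\big)\mu$. It exceeds $q_k$ for every $k$ and can exceed 1. In (ii), one may take the largest $s$ with $q_s<1$, so the network needs no information about the code.

### 4.4. Lower bounds

The last theorem allows arbitrary thresholds, including ones that depend on $x^\star$. It also treats the square-root LASSO [11], $\min_x\|Ax-y\|_2+\lambda\|x\|_1$, which is the standard estimator for an unknown noise level.

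**Theorem 4 (Optimality).**

*(i) For $m\ge2k$, there are a dictionary with $\mu=1/m$ and $A^T\in\mathcal W(A)$, and a $k$-sparse code, such that every threshold sequence in Eq. (1) with $U=A^T$ and $\varepsilon=0$ gives*
$$\|x^{(t)}-x^\star\|_1\ge\|x^\star\|_1\,q_k^{\,t}.$$

*(ii) For $0<\nu<\sigma<1$, there are a dictionary and a unit code with $\nu(x^\star)\ge\nu$ such that every threshold sequence in Eq. (1) with $U=A^+$ and $\varepsilon=0$ gives*
$$\|x^{(t)}-x^\star\|_2\ge\sqrt{(1-\sigma^2)/2}\;(1-\sigma^2)^t.$$
*For this dictionary, every estimator has error at least $\|A^+\varepsilon\|_2/\sigma$ for some $\varepsilon\neq0$ and some code with $\nu(x^\star)\ge\nu$.*

*(iii) For arbitrarily small $\nu>0$, there is a dictionary with orthonormal rows for which the following holds on the codes with $\nu(x^\star)\ge\nu$. For every $\lambda>0$, the square-root LASSO either fails on a noiseless observation, or has error at least $\|\varepsilon\|_2/(36\nu^2)$ on a noisy one.*

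Hence the rates in Theorems 1(i) and 3(ii) are optimal for their weights. The noise amplification in Theorem 1(ii) is within a factor 3 of the best possible. For the square-root LASSO it can be larger by a factor of order $1/\nu$.

## 5. Conclusion

Choosing the largest threshold that meets a residual target extends EBT from incoherent dictionaries to the full range of basis pursuit, and makes it stable under noise of unknown level. Under coherence, observable thresholds attain the optimal rate at all sparsity levels simultaneously. These results concern explicit parameters, and we have neither analyzed training nor run experiments. The rate lower bounds do not cover momentum, support selection or other weights.

## Appendix A. Related works

The closest result to Theorems 1 and 2 is that of Oymak, Recht and Soltanolkotabi [9]. They prove linear convergence of projected gradient descent down to the phase transition, and faster convergence with long steps. Their method must be given $\|x^\star\|_1$, and a wrong value leaves an error floor. We use their iteration as a comparison inside the proof. Lemma 3 below is a version of the classical angle estimate for alternating projections.

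Choosing a regularization parameter that reduces the residual by a fixed factor is a form of the discrepancy principle, used by Hanke [15] for quadratic penalties. The methods in [16, 17] approach the optimal $\ell_1$ radius from below by solving a sequence of subproblems. Eq. (3) keeps the iterates within that radius with one shrinkage per layer.

Other architectures converge linearly under robust null space conditions. Reweighted least squares [12] solves a new linear system at each step. The restarted primal–dual method [13] carries dual variables and takes sharpness constants and an error level as input. It is accelerated and can need fewer iterations than Theorem 1, and we claim no improvement on that count. For an unknown noise level, both methods build on the square-root LASSO, the estimator in Theorem 4(iii).

Within the LISTA family, [6] obtains faster eventual rates from momentum and support selection. It assumes $q_s<1$ and bounds on the magnitudes, and its superlinear theorem uses the unobservable threshold $\mu\|x^{(t)}-x^\star\|_1$. In [7], a recurrent network is trained to estimate that threshold. Homotopy methods use prescribed schedules under restricted eigenvalue [20] or coherence [21] conditions.

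The method of [14] has a rate of about $2k\mu$ when it is given the exact sparsity $k$. Like that work, Theorem 3(ii) trades shrinkage bias against false positives. Its selection of $j$ follows the idea of Lepski [18]. Thresholds proportional to the largest residual correlation appear in the continuation scheme of [19]. The "no false positive" step in Theorem 3(i) follows [1, 4].

## Appendix B. Theoretical Analysis

An unmarked norm is Euclidean. We write
$$e^{(t)}=x^{(t)}-x^\star,\qquad r_t=R(x^{(t)}),\qquad Q=I-P,\qquad \mathcal B^\star=\{x:\|x\|_1\le\|x^\star\|_1\}.$$
The vector $z-\mathrm{sh}_b(z)$ is $b$ times a subgradient of $\|\cdot\|_1$ at $\mathrm{sh}_b(z)$. Hence, for a layer that applies shrinkage,
$$x^{(t+1)}\notin\mathcal B^\star\quad\Longrightarrow\quad\langle z^{(t)}-x^{(t+1)},\,e^{(t+1)}\rangle\ge0.\tag{5}$$

### B.1. Proof of Theorem 1

**Lemma 2.** *Let $\mathcal B$ be an $\ell_1$ ball centered at 0, and let $p$ be the Euclidean projection of $z^{(t)}$ onto it. If $R(p)\le\rho r_t$, then Eq. (3) gives $x^{(t+1)}\in\mathcal B$ and $r_{t+1}\le\rho r_t$.*

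**Proof.** The projection equals $\mathrm{sh}_b(z^{(t)})$ for some $b\in[0,\|z^{(t)}\|_\infty]$. This $b$ belongs to the set in Eq. (3), so $b^{(t)}\ge b$. Hence $\|x^{(t+1)}\|_1\le\|p\|_1$. ∎

**Lemma 3.** *Let $U=A^+$, let $\mathcal B$ be an $\ell_1$ ball, and let $X=\{x\in\mathcal B:Ax=y\}$ be nonempty. Suppose $0<\nu\le1$ and $\nu\operatorname{dist}(x,X)\le R(x)$ on $\mathcal B$. For $x\in\mathcal B$, the projection $p$ of $z=x+U(y-Ax)$ onto $\mathcal B$ satisfies $R(p)\le(1-\nu^2)R(x)$.*

**Proof.** If $R(x)=0$, then $p=z=x$. Otherwise let $\bar x\in X$ be nearest to $x$, and put $e=x-\bar x$. Then $z=x-Pe$ and $R(x)=\|Pe\|$.

The number $\lambda=\|Pe\|^2/\|e\|^2$ lies in $[\nu^2,1]$, so $x-\lambda e\in\mathcal B$ by convexity. Therefore $w=z-p$ satisfies
$$\|w\|^2\le\|\lambda e-Pe\|^2=(1-\lambda)\|Pe\|^2\le(1-\nu^2)R(x)^2.\tag{6}$$

Next let $\bar p\in X$ be nearest to $p$, and put $f=p-\bar p$. Since $Az=y$, we have $Pf=-Pw$ and $R(p)=\|Pw\|$. The hypothesis gives $\|Qf\|\le\sqrt{\nu^{-2}-1}\,\|Pw\|$. The projection inequality $\langle w,f\rangle\ge0$ then yields
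$$\|Pw\|^2\le\langle Qw,Qf\rangle\le\sqrt{\nu^{-2}-1}\,\|Qw\|\,\|Pw\|.$$
Thus $\nu^2\|Pw\|^2\le(1-\nu^2)\|Qw\|^2$, that is, $\|Pw\|^2\le(1-\nu^2)\|w\|^2$. Combining this with Eq. (6) proves the lemma. ∎

**Part (i).** Take $\mathcal B=\mathcal B^\star$. By Definition 2, the hypothesis of Lemma 3 holds with $X=\{x^\star\}$. Since $x^{(0)}\in\mathcal B$, Lemmas 2 and 3 show by induction that $x^{(t)}\in\mathcal B$ and $r_t\le\rho^tr_0$. Hence
$$\nu\|e^{(t)}\|\le r_t\le\rho^t\|Px^\star\|\le\rho^t\|x^\star\|.$$

**Part (ii).** Put $\eta=\|U\varepsilon\|$, $h_t=Qe^{(t)}$ and $\Lambda=1/(1-\rho)=3/\nu^2\ge3$.

The function $b\mapsto R(\mathrm{sh}_b(z^{(t)}))$ is continuous. It equals 0 at $b=0$ and $r_0=\|Uy\|$ at $b=\|z^{(t)}\|_\infty$. The largest admissible threshold therefore gives equality in Eq. (3), and $r_t=\rho^tr_0$. We also have $\|Pe^{(t)}\|\le r_t+\eta$.

Define
$$\psi(r)=ar^2-2(\Lambda-1)\eta r+(3\Lambda-1)\eta^2,\qquad a=\frac{2\rho^2}{1-\rho^2}=\frac{2(\Lambda-1)^2}{2\Lambda-1}.$$
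Then $\Lambda-\frac32\le a\le\Lambda-1$. Comparing coefficients gives
$$\psi(r)-\psi(\rho r)=2(\rho r)^2-2\eta\rho r,\tag{7}$$
$$\psi(r)-(\nu^{-2}-1)(r+\eta)^2\ge\big(\tfrac23\Lambda-1\big)(r-2\eta)^2\ge0.\tag{8}$$

We prove by induction that $\|h_t\|^2\le\psi(r_t)$. Whenever $x^{(t)}\in\mathcal B^\star$, Definition 2 gives
$$\|h_t\|^2\le(\nu^{-2}-1)\|Pe^{(t)}\|^2,$$
and Eq. (8) proves the claim. This covers $t=0$.

It remains to treat a step with $x^{(t+1)}\notin\mathcal B^\star$. Put $w=z^{(t)}-x^{(t+1)}$. Then
$$Qw=h_t-h_{t+1},\qquad\|Pw\|=r_{t+1},\qquad Pe^{(t+1)}=U\varepsilon-Pw.$$
By Eq. (5),
$$0\le\langle h_t-h_{t+1},h_{t+1}\rangle-r_{t+1}^2+\eta r_{t+1}\le\tfrac12\big(\|h_t\|^2-\|h_{t+1}\|^2\big)-r_{t+1}^2+\eta r_{t+1}.$$
The induction hypothesis and Eq. (7) now give $\|h_{t+1}\|^2\le\psi(r_{t+1})$.

Finally,
$$\|e^{(t)}\|^2\le\psi(r_t)+(r_t+\eta)^2\le\Lambda r_t^2+3\Lambda\eta^2=\frac{3r_t^2+9\eta^2}{\nu^2}.$$
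Taking square roots proves (ii).

**Part (iii).** Let $\mathcal B$ have radius $\min\{\|x\|_1:Ax=y\}$, so that $X$ is the set of minimizers. Hoffman's theorem [22] bounds the distance to a nonempty polyhedron by a constant times the norm of the constraint violations. A point of $\mathcal B$ can violate only $Ax=y$, so the hypothesis of Lemma 3 holds for some $\nu>0$. For $\rho\ge1-\nu^2$, the induction in (i) gives $\operatorname{dist}(x^{(t)},X)\le\rho^tr_0/\nu$. ∎

### B.2. Proof of Theorem 2

Dividing $A$, $y$ and $\varepsilon$ by $\sqrt\ell$, we may assume $\ell=1$. Put $\eta=\|\varepsilon\|$ and $H=A^TA-I$. On $\mathcal D(x^\star)$ we have
$$0\le\langle d,Hd\rangle\le\tfrac{\delta}{1+\delta}\|Ad\|^2.$$
If $e,f\in\mathcal D(x^\star)$, then $\alpha e+f\in\mathcal D(x^\star)$ for all $\alpha>0$. Expanding $\langle\alpha e+f,H(\alpha e+f)\rangle\ge0$ and optimizing over $\alpha$ gives
$$-\langle He,f\rangle\le\sqrt{\langle e,He\rangle\langle f,Hf\rangle}\le\tfrac\delta{1+\delta}\|Ae\|\,\|Af\|.$$

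Suppose $x^{(t)}\in\mathcal B^\star$. Let $p$ be the projection of $z^{(t)}$ onto $\mathcal B^\star$, and put $e=e^{(t)}$ and $f=p-x^\star$. Since $z^{(t)}-x^\star=-He+A^T\varepsilon$, the projection inequality gives
$$\frac{\|Af\|^2}{1+\delta}\le\|f\|^2\le\langle z^{(t)}-x^\star,f\rangle\le\frac{\delta}{1+\delta}\|Ae\|\,\|Af\|+\eta\|Af\|.$$
Thus $\|Af\|\le\delta\|Ae\|+(1+\delta)\eta$, and so $R(p)\le\delta r_t+4\eta$.

If $\eta=0$, Lemma 2 applies at every layer for $\rho\ge\delta$. Then $\|e^{(t)}\|\le r_t\le\rho^tr_0$.

Otherwise put $\bar r=4\eta/(\rho-\delta)$, and let $T$ be the first index with $r_T<\bar r$. For $t\le T$, Lemma 2 gives $x^{(t)}\in\mathcal B^\star$ and $r_t\le\rho^tr_0$. Hence $\|e^{(t)}\|\le\rho^tr_0+\eta$, which suffices.

For $t>T$, let $u\in[T,t]$ be the last index with $x^{(u)}\in\mathcal B^\star$. The residual never increases, so $\|e^{(u)}\|\le\bar r+\eta$. For each layer $j\in[u,t)$ that does not copy its input, Eq. (5) gives
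$$\|e^{(j+1)}\|^2-\|e^{(j)}\|^2\le2\langle e^{(j+1)}-e^{(j)},e^{(j+1)}\rangle\le2\langle y-Ax^{(j)},Ae^{(j+1)}\rangle\le2r_j(\bar r+\eta).$$
Each such layer has $r_{j+1}\le\rho r_j$, so these $r_j$ sum to at most $\bar r/(1-\rho)$. Therefore
$$\|e^{(t)}\|^2\le\frac{3(\bar r+\eta)^2}{1-\rho}.$$
The theorem follows from $\bar r+\eta\le5\eta/(\rho-\delta)$ and $5\sqrt3<9$. ∎

### B.3. Proof of Corollary 1

Over unit vectors $d\in\mathcal D(x^\star)$, Gordon's inequalities [23] give
$$\mathbb E\min\|Ad\|\ge\sqrt m-1-\omega,\qquad\mathbb E\max\|Ad\|\le\sqrt m+\omega.$$
They also give $\mathbb E\|A\|\le\sqrt m+\sqrt n$ for the operator norm. All three quantities are 1-Lipschitz in $A$. By Gaussian concentration, each violates its bound by more than $\theta$ with probability at most $e^{-\theta^2/2}$.

Outside these events, $\sqrt m(1-\xi)\le\|Ad\|\le\sqrt m(1+\xi)$, which proves the second claim. If $\xi<1$, then $\theta<\sqrt m$ and $\|A\|\le3\sqrt n$. The first claim follows from $\|Ad\|\le\|A\|\,\|Pd\|$. ∎

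### B.4. Proof of Proposition 1

The choice $W=A^T$ shows $\mu\le m^{-1/2}$. The first row $w$ of any feasible $W$ has $w_1=1$, so $\|wH\|_\infty\ge\|w\|/\sqrt m\ge m^{-1/2}$. Hence $\mu=m^{-1/2}$.

We have $Uy=(y,H^Ty)$, with $\|H^Ty\|_\infty\le\mu\|y\|_1$ and $\|y\|_\infty\le\mu\|H^Ty\|_1$. Thus $\|Uy\|_\infty\le\mu\|Uy\|_1\le b^{(0)}$. So $x^{(1)}=0$, and every later layer repeats the first. ∎

### B.5. Proof of Theorem 3

Let $S=\operatorname{supp}(x^\star)$, $a=(k-1)\mu<1/2$ and $V=I-UA$. Then $z^{(t)}-x^\star=Ve^{(t)}$, and every vector $v$ satisfies
$$|(Vv)_i|\le\mu(\|v\|_1-|v_i|).\tag{9}$$

**Part (i).** Note that $a\le\rho<1$. Put
$$g^{(t)}=U(y-Ax^{(t)}),\qquad G_t=\|g^{(t)}\|_\infty,\qquad d^{(t)}=x^{(t+1)}-x^{(t)}.$$

Suppose $e^{(t)}$ is supported on $S$. Applying Eq. (9) at its largest entry gives $G_t\ge(1-a)\|e^{(t)}\|_\infty$. For $i\notin S$,
$$|z_i^{(t)}|=|g_i^{(t)}|\le k\mu\|e^{(t)}\|_\infty\le\frac{k\mu}{1-a}G_t\le\rho G_t=b^{(t)}.$$
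By induction, all iterates are supported on $S$, and $G_t$ is attained on $S$.

We next prove $\|d^{(t)}\|_\infty\le(1-\rho)G_t$ by induction. It holds at $t=0$, since $d^{(0)}=\mathrm{sh}_{\rho G_0}(g^{(0)})$. Assume it at $t$, and put $w=z^{(t)}-x^{(t+1)}$. Then $\|w\|_\infty\le\rho G_t$ and $g^{(t+1)}=w+Vd^{(t)}$. Eq. (9) gives $|g_i^{(t+1)}-w_i|\le a(1-\rho)G_t$ on $S$. Consequently,
$$G_{t+1}\le\big(\rho+a(1-\rho)\big)G_t=qG_t.\tag{10}$$

If $x_i^{(t+1)}=0$, then $|d_i^{(t+1)}|=(|g_i^{(t+1)}|-\rho G_{t+1})_+\le(1-\rho)G_{t+1}$. If $x_i^{(t+1)}>0$, then $w_i=\rho G_t$, and
$$g_i^{(t+1)}\ge\big(\rho-a(1-\rho)\big)G_t\ge\rho^2G_t\ge(2\rho-1)_+G_{t+1}.$$
In that case $z_i^{(t+1)}>0$, and
$$d_i^{(t+1)}=\max\{g_i^{(t+1)}-\rho G_{t+1},\,-x_i^{(t+1)}\}$$
has magnitude at most $(1-\rho)G_{t+1}$. Negative entries are symmetric, which completes the induction.

Since $G_0\le(1+a)\|x^\star\|_\infty$, Eq. (10) gives
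$$\|e^{(t)}\|_\infty\le\frac{1+a}{1-a}\,q^t\|x^\star\|_\infty\le3q^t\|x^\star\|_\infty.$$
The Euclidean bound follows because $e^{(t)}$ is supported on $S$. Finally, $q$ increases strictly with $k$ and equals $q_s$ at $k=s$.

**Part (ii).** Summing Eq. (9) over $S$ gives $\|Uy\|_{(k)}\ge(1-a)\|x^\star\|_1$. Every column of $UA$ has $\|\cdot\|_{(k)}$ at most $1+a$, so $\|Uy\|_{(k)}\le(1+a)\|x^\star\|_1$.

We prove by induction that $e=e^{(t)}$ and $\beta=\beta_k^{(t)}$ satisfy
$$\mu\|e\|_1\le\beta,\qquad\mu\big(k\|e\|_1-\|e_S\|_1\big)\le(k-1)\beta.\tag{11}$$
At $t=0$, both follow from the lower bound on $\|Uy\|_{(k)}$.

Assume Eq. (11). Then $|z_i^{(t)}|\le\beta$ off $S$, so the candidate $j=k$ passes the test. The candidates are nondecreasing in $j$. Hence the selected index satisfies $j\le k$, and $b=b^{(t)}\le\beta$.

For $e'=e^{(t+1)}$ we claim
$$\|e'_S\|_1\le(k-1)\beta+kb,\qquad\|e'_{S^c}\|_1\le(k-1)(\beta-b).$$
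The first bound follows from $|e'_i|\le|(Ve)_i|+b$ and Eqs. (9) and (11). In the second, both sides vanish if $j=k$. If $j<k$, at most $k-1$ entries survive, and those outside $S$ have magnitude at most $\beta-b$.

These two bounds give
$$\|e'\|_1\le(2k-1)\beta,\qquad(k-1)\|e'_S\|_1+k\|e'_{S^c}\|_1\le(k-1)(2k-1)\beta.$$
Since $\beta_k^{(t+1)}=(2k-1)\mu\beta$, this is Eq. (11) at $t+1$. We conclude that
$$\|e^{(t)}\|_1\le\frac{\beta_k^{(t)}}{\mu}\le\frac{1+a}{1-a}\,q_k^t\|x^\star\|_1\le3q_k^t\|x^\star\|_1.\qquad∎$$

### B.6. Proof of Theorem 4

We write $\mathbf 1_j$ for the all-ones vector of length $j$, and $\mathbf e_i$ for the coordinate vectors.

**Part (i).** Let the $n=m+1$ columns of $A$ be the unit vertices of a regular simplex centered at 0. Their pairwise inner products are $-1/m$, and $A\mathbf 1_n=0$. Every row of every $WA$ sums to zero, so $\mu=1/m$ and $A^T\in\mathcal W(A)$.

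Take $x^\star=(\mathbf 1_k,0)$, and put $n'=n-k\ge k$. We claim that every iterate has the form $(\alpha\mathbf 1_k,-\beta\mathbf 1_{n'})$ with
$$\alpha\le1,\qquad0\le n'\beta\le k\alpha.\tag{12}$$
This holds at $t=0$. Given such an iterate, put $\Delta=1-\alpha+\beta$ and $E=\|e^{(t)}\|_1=k(1-\alpha)+n'\beta\ge k\Delta$. Then $z^{(t)}=(\alpha'\mathbf 1_k,-\beta'\mathbf 1_{n'})$, where
$$\alpha'=1-\mu\big(E-(1-\alpha)\big)\le1,\qquad\beta'=\mu(E-\beta)\ge0.$$

The entries of $z^{(t)}$ and $x^{(t)}$ have the same sum, so $k\alpha'\ge n'\beta'$ and hence $\alpha'\ge\beta'$. Since $n'\ge k$, shrinkage by any $b\ge0$ preserves Eq. (12). It also cannot increase $\alpha'-\beta'$. The next value of $\Delta$ is therefore at least
$$1-\alpha'+\beta'=\mu(2E-\Delta)\ge q_k\Delta.$$
Initially $\Delta=1$, so $\|e^{(t)}\|_1\ge kq_k^t$.

For the other two parts, let $A$ have orthonormal rows spanning $u^\perp$, for a vector $u$ specified below.

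**Lemma 4.** *If $v_+$ and $v_-$ are subgradients of $\|\cdot\|_1$ at $x^\star$ with $\pm\langle v_\pm,u\rangle\ge\nu\|v_\pm\|\,\|u\|$, then $\nu(x^\star)\ge\nu$.*

**Proof.** Normalize $u$, and let $d\in\mathcal D(x^\star)$ be a unit vector. By symmetry, assume $\gamma=\langle d,u\rangle\ge0$. Since $\langle v_+,d\rangle\le0$,
$$\|Pd\|=\sqrt{1-\gamma^2}=\|u-\gamma d\|\ge\frac{\langle v_+,u-\gamma d\rangle}{\|v_+\|}\ge\nu.\qquad∎$$

**Part (ii).** Choose $N$ with $\sigma\sqrt{N/(N+2)}\ge\nu$. Put $c=\sqrt{(1-\sigma^2)/2}$, and take the unit vector
$$u=(-c,\ c,\ \sigma N^{-1/2}\mathbf 1_N).$$
Lemma 4 with $v_\pm=(1,\pm1,\pm\mathbf 1_N)$ gives $\nu(\mathbf e_1)\ge\nu$. With $v_\pm=(\mp1,1,\pm\mathbf 1_N)$ it gives $\nu(\mathbf e_2)\ge\nu$.

Let $x^\star=\mathbf e_1$ and $\gamma_t=\langle u,e^{(t)}\rangle$. Then $z^{(t)}=\mathbf e_1+\gamma_tu$ and $\gamma_0=c\le1/(2c)$. If $0\le\gamma_t\le1/(2c)$, then $z_1^{(t)}\ge z_2^{(t)}\ge0$. For any threshold, $x=x^{(t+1)}$ therefore satisfies
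$$0\le x_1-x_2\le1-2c\gamma_t,\qquad0\le x_3=\dots=x_{N+2}\le\gamma_t\sigma/\sqrt N.$$
Since $\gamma_{t+1}=c-c(x_1-x_2)+\sigma\sqrt N\,x_3$, we obtain
$$(1-\sigma^2)\gamma_t\le\gamma_{t+1}\le c+\sigma^2\gamma_t\le\frac1{2c}.$$
By induction, $\|e^{(t)}\|\ge\gamma_t\ge c(1-\sigma^2)^t$.

For the noise bound, take $y=A(\mathbf e_1+\mathbf e_2)/2$. This is an observation of either code, with
$$\|A^+\varepsilon\|=\tfrac12\|P(\mathbf e_1-\mathbf e_2)\|=\sigma/\sqrt2.$$
Any estimate is at distance at least $1/\sqrt2$ from one of the two codes.

**Part (iii).** Let $N\ge4$, $\theta=N^{-1/2}$ and $\nu=\theta/3$. In $\mathbb R^{2N+2}$, take
$$u=(-1,\ 1+\theta,\ 4\theta^3\mathbf 1_N,\ 0_N),\qquad x'=(0,\ 0,\ 0_N,\ \mathbf 1_N).$$
Then $\|u\|^2\le9/2$. Lemma 4 with $v_\pm=(1,\pm1,0_N,0_N)$ gives $\nu(\mathbf e_1)\ge\nu$. With $v_\pm=(\mp1,\pm1,0_N,\mathbf 1_N)$ it gives $\nu(x')\ge\nu$.

Suppose $\lambda>\theta$, and take $y=Ax'$. The objective equals $\sqrt N$ at 0 and $\lambda N>\sqrt N$ at $x'$. So $x'$ is not recovered from noiseless data.

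Suppose $\lambda\le\theta$, and take $x^\star=\mathbf e_1$ and $y=A\hat x$ with $\hat x=(1+\theta)\mathbf e_2$. Then
$$0<\|\varepsilon\|\le\|\hat x-\mathbf e_1-u\|=4\theta^2=36\nu^2.$$
The vector $v=(1-\theta,\,1,\,-\frac12\mathbf 1_N,\,0_N)$ is orthogonal to $u$, and $\lambda\|v\|\le1$. Hence, for every $x$,
$$\|Ax-y\|+\lambda\|x\|_1\ge\lambda\langle v,\hat x-x\rangle+\lambda\|x\|_1\ge\lambda\|\hat x\|_1+\lambda\theta|x_1|.$$
The objective at $\hat x$ equals $\lambda\|\hat x\|_1$, so every minimizer has $x_1=0$. Its distance from $x^\star$ is at least $1\ge\|\varepsilon\|/(36\nu^2)$. ∎
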